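# Distributed Strongly Convex Optimization: Near-Optimal Number of Transmissions on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract—** The $N$ nodes of a known, connected network minimize the sum of their smooth, strongly convex costs, with condition number $\gamma\ge2$. We show that, on every network, the total number of transmissions needed per digit of accuracy is $N+\chi\sqrt{N\gamma}$, up to a factor $O(\log^2N)$. Here $\chi=\max_{s\le N/2}r(s)/\sqrt s$, and $r(s)$ is the average hop distance from a node to its $s$-th nearest node. The upper bound comes from a multilevel accelerated gradient method that sends real vectors and uses routing and shared randomness. The lower bound holds in sufficiently high dimension $d$, for linear-span algorithms and also for arbitrary algorithms with messages of at most $2^{\sqrt d}$ bits. In particular, two-dimensional grids and random geometric networks of sufficient radius are as efficient as complete networks, up to logarithmic factors.

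**Index Terms—** distributed optimization, communication complexity, variance reduction, lower bounds, geometric networks.

## I. Introduction

Linear rates for distributed optimization are usually expressed through the algebraic connectivity $\lambda_2$ of the network and the condition number $\gamma$ of the costs. Jakovetić, Moura, and Xavier [1], [2] proved such rates for distributed augmented Lagrangian (AL) methods. Their best bound is $O(\gamma/\lambda_2)$ broadcasts per node for each digit of accuracy. Their experiments compare methods by the *total number of transmissions* on a geometric network, a natural measure of energy use. This raises the question of how small that total can be on a given network, and which feature of the network decides it.

We answer the question up to logarithmic factors. Let $r(s)$ be the average hop distance from a node to its $s$-th nearest other node, and set

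$$\chi:=\max_{1\le s\le N/2}\frac{r(s)}{\sqrt s}.\tag{1}$$

Suppose that the nodes know the network and share a random seed. We give a gradient method that reaches relative accuracy $\varepsilon$ with

$$O\big((N+\chi\sqrt{N\gamma}\,\log^2N)\log(1/\varepsilon)\big)$$

transmissions in expectation. We also prove that, on each network and in high dimension, no linear-span algorithm improves on this by more than a factor $O(\log^2N)$. The lower bound extends to arbitrary algorithms with messages of bounded length. The cost is therefore governed by how fast neighborhoods grow, and quadratic growth is the threshold. On a two-dimensional grid with $\gamma\ge N$, our cost per digit is $O(\sqrt{N\gamma}\log^2N)$, whereas the bound of [1] gives $O(N^2\gamma)$.

The closest earlier results are the following. Accelerated methods [3], [4] take $O(\sqrt{\gamma/\lambda_2})$ rounds per digit, which is optimal on the worst network with a given $\lambda_2$ [3]. Every node transmits in every round, so on the grid these bounds give $N^{3/2}\sqrt\gamma$ transmissions. Nesterov's method [5], with gradients summed over a spanning tree, gives $N\sqrt\gamma$ on any network. On a star, randomized incremental methods [6], [7] give $N+\sqrt{N\gamma}$, and [8] has the corresponding oracle lower bound. On the grid, however, a sampled node is typically $\sqrt N$ hops away, and routing single queries cancels the gain. Total communication is also studied for token and asynchronous methods [9], [10], and for averaging with geographic routing [11]. The bit lower bound of [12] does not grow with $\gamma$, and [13] concerns running time under bandwidth limits in stochastic problems. We know of no earlier characterization of the total cost on general networks.

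Our method builds on the negative momentum of Katyusha [6] in its loopless form [14], on nested gradient estimators [15], and on the mixing of delayed proximal centers used in [16]. The new step is to combine them so that batches of about $4^k$ nodes are needed only once in about $2^k$ accelerated iterations, for all $k$ at once. The lower bound combines a packing of network cuts with the split chain function of [5], [17], placed in orthogonal blocks as in [8]. Its extension to arbitrary messages uses pointer chasing [18].

Section II sets up the model, and Section III gives the algorithm. Section IV states and discusses the bounds, and Section V evaluates them on standard networks. Section VI contains the proofs, and Section VII concludes.

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean, $\log$ is the natural logarithm, and $\operatorname{dist}(i,j)$ is the hop distance. The boundary $\partial S$ of a node set $S$ consists of the nodes *in* $S$ that have a neighbor outside $S$. Constants in $O$, $\Omega$, and $\Theta$ are absolute unless we say otherwise.

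## II. Problem model

### A. Communication model

**Assumption 1** The network is an undirected, connected graph on $N\ge2$ nodes, known to all of them.

In one *transmission*, one node sends one message, and all its neighbors hear it. Our algorithm addresses each message to a single neighbor, so all results also hold for point-to-point links. The nodes share a random seed.

For each node $i$, list the nodes by nondecreasing distance from $i$, with $i$ in position $0$. Let $r_i(s)$ be the distance to the node in position $s$, and let $r(s)=\frac1N\sum_ir_i(s)$. Then

$$|\{j:\operatorname{dist}(i,j)<r_i(s)\}|\le s<|\{j:\operatorname{dist}(i,j)\le r_i(s)\}|.\tag{2}$$

Since $r(1)=1$ and $r(s)\le s$, we have $1\le\chi\le\sqrt{N/2}$.

### B. Optimization model

Node $i$ alone knows $f_i:\mathbb R^d\to\mathbb R$. The sum $f=\sum_if_i$ has minimizer $x^\star$ and minimum $f^\star$. We use the function class of [1].

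**Assumption 2** Each $f_i$ is twice continuously differentiable, and $\mu I\preceq\nabla^2f_i\preceq LI$ everywhere. The constants $\mu>0$ and $L$ are known, and $\gamma:=L/\mu\ge2$.

An algorithm *reaches accuracy* $\varepsilon$ if, for all such costs, the nodes' outputs $\hat x_i$ satisfy

$$\mathbb E\,\frac1N\sum_{i=1}^N\big(f(\hat x_i)-f^\star\big)\le\varepsilon\,\big(f(0)-f^\star\big).\tag{3}$$

This is the error measure in the experiments of [1]. We consider two classes of algorithms. Local computation is free in both.

**Span algorithms.** Node $i$ holds a subspace $X_i$, initially $\{0\}$. For any $x\in X_i$ and $\rho\ge0$, it may enlarge $X_i$ by $\nabla f_i(x)$ or by

$$\arg\min_y\ f_i(y)+\langle x,y\rangle+\tfrac\rho2\|y\|^2.$$

A message is a vector of the sender's subspace, and it is added to the neighbors' subspaces. Each output $\hat x_i$ lies in $X_i$. Coefficients and the order of senders are unrestricted. This class contains both AL methods of [1], started at zero, and Algorithm 1 below.

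**$b$-bit algorithms.** The sequence of senders, called the *schedule*, may depend on the seed and on all the costs. It is announced to every node for free. Messages are strings of $b$ bits. Each message and each output is an arbitrary function of the seed, the schedule, the node's own cost, and the messages it has heard.

## III. Algorithm

Let $\psi_i(x)=f_i(x)-\frac\mu2\|x\|^2$ and $\psi=\frac1N\sum_i\psi_i$. These functions are convex and have $L$-Lipschitz gradients. The iterates are kept at a root $o$, chosen to minimize $r_o(\lfloor N/2\rfloor)$.

The root gathers information by *polls*. To poll sampled nodes $i_1,\dots,i_m$, join each $i_j$ by a shortest path to the nearest of $o,i_1,\dots,i_{j-1}$, and take a spanning tree of the union. The root sends two query points down the tree, and partial sums of gradient differences return along it. This costs three transmissions per edge. Every node can compute the tree from the seed. An exact gradient of $\psi$ costs $2(N-1)$ transmissions on a spanning tree of the network.

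The algorithm has one tuning parameter $\nu\in(0,1)$, with default value $1/2$. Set

$$K=\lceil\log_4\min\{N,\gamma\}\rceil,\qquad\theta=\frac1{4\sqrt\gamma},\qquad w_k=\frac{2^{k(1-2\nu)/3}}{\sum_{j=1}^K2^{j(1-2\nu)/3}}.$$

For $k=1,\dots,K$, define the weights and batch sizes

$$\omega_k=2^{-k-1}w_k,\qquad m_{k-1}=\lceil\omega_k^{-2}\rceil,$$

and let $\omega_0=1-\theta-\sum_{k\ge1}\omega_k$. Then

$$\omega_0\ge\tfrac12,\qquad\omega_0\ge\omega_1\ge\dots\ge\omega_K,\qquad\sum_{k=0}^K2^k\omega_k\le\tfrac32.\tag{4}$$

**Algorithm 1** Multilevel accelerated polling

1. **(Initialization)** Set $y_k=z_k=0$ for $k=0,\dots,K$, and set $J=K$.
2. **(Query points)** Set $u_0=\theta z_0+\sum_{k=0}^K\omega_ky_k$, and $u_k=y_k$ for $k\ge1$.
3. **(Polls)** For each $k\le\min\{J,K-1\}$, draw $m_k$ fresh, independent, uniform nodes $i_j$ and compute
$$g_k=\frac1{m_k}\sum_{j=1}^{m_k}\big(\nabla\psi_{i_j}(u_k)-\nabla\psi_{i_j}(u_{k+1})\big).$$
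If $J=K$, compute $g_K=\nabla\psi(u_K)$. Keep the other $g_k$ unchanged.
4. **(Update)** Compute
$$z=\sum_{k=0}^K\omega_kz_k-\frac\theta\mu\sum_{k=0}^Kg_k,\qquad y=\theta z+\sum_{k=0}^K\omega_ky_k.$$
5. **(Refresh)** Draw a fresh $J\in\{0,\dots,K\}$ with $\mathbb P(J\ge k)=2^{-k}$. Set $(y_k,z_k)=(y,z)$ for all $k\le J$.
6. After $\lceil12\sqrt\gamma\log(2/\varepsilon)\rceil$ iterations of steps 2–5, send $y_0$ to all nodes as their output.

In the first iteration all query points are zero, so only $g_K$ requires communication.

## IV. Bounds on the number of transmissions

In both theorems, Assumptions 1 and 2 hold and $0<\varepsilon\le1/25$.

**Theorem 1 (Upper bound)** Algorithm 1 reaches accuracy $\varepsilon$ in every dimension.

(a) With $\nu=1/2$, its expected number of transmissions is

$$O\big((N+K^2\chi\sqrt{N\gamma})\log(1/\varepsilon)\big).$$

Its expected number of local gradient evaluations, summed over all nodes, is $O\big((N+K\sqrt{N\gamma})\log(1/\varepsilon)\big)$.

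(b) Suppose that $\nu\ne1/2$ and that $r(s)\le As^\nu$ for $1\le s\le N/2$. Then the expected number of transmissions is

$$O\big((N+AN^{\max\{\nu,1/2\}}\sqrt\gamma)\log(1/\varepsilon)\big),$$

with a constant that depends only on $\nu$.

**Theorem 2 (Lower bound)** There is $d_0=d_0(N,\gamma,\varepsilon)$ such that, for $d\ge d_0$, reaching accuracy $\varepsilon$ requires

$$\Omega\left(\Big(\frac N{\log(2+N/\gamma)}+\chi\sqrt{N\gamma}\Big)\log\frac1\varepsilon\right)$$

transmissions

(a) in expectation for span algorithms, even on quadratic costs;

(b) in the worst case for $b$-bit algorithms with $b\le2^{\sqrt d}$.

Four remarks explain these results. First, $K=O(\log N)$, so Theorems 1(a) and 2(a) determine the optimal cost of span algorithms within $O(\log^2N)$ on every network. Theorem 2(b) shows that the lower bound is not an artifact of the span assumption.

Second, $\chi$ has a direct meaning. A group of $s$ nodes can be forced to report to the rest of the network about $\sqrt{s\gamma/N}$ times per digit. At the scale that attains (1), there are about $N/s$ separate groups, and each report must travel about $r(s)$ hops. The product is $\sqrt{N\gamma}\,r(s)/\sqrt s$.

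Third, the hierarchy of levels is what produces the gain. On a two-dimensional grid, polling $m$ nodes costs about $\sqrt{Nm}$ transmissions. With a single snapshot refreshed every $\ell$ iterations, the usual accelerated analysis asks for batches of order $\ell$. An iteration then costs about $\sqrt{N\ell}+N/\ell\ge N^{2/3}$. In Algorithm 1, each level costs $O(K\sqrt N)$ per iteration on average.

Fourth, the experiments in [1] show a trade-off between communication and local computation. For the worst-case totals studied here, the trade-off is at most logarithmic. Theorem 2 allows exact local minimization, while Algorithm 1 uses only gradients, and its gradient count is within a factor $O(K)$ of the bound for accelerated incremental methods [6], [7].

## V. Examples

The table lists orders of magnitude for $\gamma\ge N$, omitting the factor $\log(1/\varepsilon)$. The values of $\lambda_2$ are for Metropolis weights. The last column is the optimal cost of span algorithms in high dimension.

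| Network | $\lambda_2$ | $\chi$ | Bound from [3], [4] | Optimal cost |
|---|---|---|---|---|
| Chain | $N^{-2}$ | $\sqrt N$ | $N^2\sqrt\gamma$ | $N\sqrt\gamma$ |
| Two-dimensional grid | $N^{-1}$ | $1$ | $N^{3/2}\sqrt\gamma$ | between $\sqrt{N\gamma}$ and $\sqrt{N\gamma}\log^2N$ |
| Three-dimensional grid | $N^{-2/3}$ | $1$ | $N^{4/3}\sqrt\gamma$ | $\sqrt{N\gamma}$ |
| Bounded-degree expander | $1$ | $1$ | $N\sqrt\gamma$ | $\sqrt{N\gamma}$ |
| Two equal cliques joined by an edge | $N^{-2}$ | $1$ | $N^2\sqrt\gamma$ | $\sqrt{N\gamma}$ |

For the chain, $s/2\le r(s)\le s$, and Theorem 1(b) applies with $\nu=3/4$ and $A=N^{1/4}$. For the two-dimensional grid, $r(s)=O(\sqrt s)$. In the last three rows, $r(s)=O(s^{1/3})$, and Theorem 1(b) applies with $\nu=1/3$. The first and last rows show that $\lambda_2$ does not determine the cost.

**Geometric networks.** As in [1], place $N$ nodes independently and uniformly in the unit square. Link all pairs within a radius of at least $4\sqrt{(\log N)/N}$. For large $N$, we have $\chi\le4$ with probability at least $1-1/N$, so the bounds for the two-dimensional grid apply.

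To see this, divide the square into $g\times g$ cells, where $g=\lfloor\sqrt{N/(2\log N)}\rfloor$. Some cell is empty with probability at most $g^2e^{-N/g^2}\le1/N$. Nodes in the same cell, or in cells that share a side, are linked. If no cell is empty, every node therefore has at least $\min\{j^2,N\}$ nodes within $2j$ hops. Hence $r_i(s)\le2\lceil\sqrt{s+1}\,\rceil\le4\sqrt s$.

## VI. Proofs

### A. Proof of Theorem 1

**Lemma 1 (Cost of a poll)** Suppose that $r(s)\le As^\nu$ for $1\le s\le N/2$, with $\nu\in(0,1)$. The tree for $m$ independent uniform nodes has at most $\frac{2A}{1-\nu}N^\nu m^{1-\nu}$ edges in expectation.

*Proof.* Let $h=\lfloor N/2\rfloor$. By (2), the balls of radii $r_i(h)$ and $r_o(h)$ around $i$ and $o$ each contain more than $N/2$ nodes. They intersect, so $\operatorname{dist}(i,o)\le2r_i(h)$.

Given $i_j=i$, let $Z$ be the minimum of $h$ and the positions of $i_1,\dots,i_{j-1}$ in the list of $i$. The path added for $i_j$ has length at most $2r_i(Z)$. The positions are independent and uniform on $\{0,\dots,N-1\}$, so the law of $Z$ does not depend on $i$, and $\mathbb EZ\le N/j$. By concavity, the expected length is at most $2\,\mathbb Er(Z)\le2A(N/j)^\nu$. Sum over $j\le m$. ∎

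**Lemma 2 (Convergence)** After $t$ iterations of Algorithm 1,

$$\mathbb Ef(y_0)-f^\star\le2\Big(1-\frac1{12\sqrt\gamma}\Big)^t\big(f(0)-f^\star\big).$$

*Proof.* Define

$$V(y,z)=\frac{f(y)-f^\star}N+\frac\mu2\|z-x^\star\|^2.$$

Consider step 4 of some iteration. Put $g=\sum_kg_k$ and

$$D_k=\psi(y_k)-\psi(u_0)-\langle\nabla\psi(u_0),y_k-u_0\rangle\ge0.$$

For $k<K$, put $e_k=g_k-\nabla\psi(u_k)+\nabla\psi(u_{k+1})$. The stored $g_K$ always equals $\nabla\psi(u_K)$, so $g=\nabla\psi(u_0)+\sum_{k<K}e_k$.

*Sampling errors.* Condition on the whole sequence of values of $J$, which is independent of the samples. This fixes the iteration in which $g_k$ was last computed. The vectors $u_k,u_{k+1},z_k$ have not changed since that computation, and they are functions of earlier samples. Therefore

$$\mathbb E\langle e_k,z_k-x^\star\rangle=0,\qquad\mathbb E\|e_k\|^2\le\frac1{m_kN}\sum_i\mathbb E\|\nabla\psi_i(u_k)-\nabla\psi_i(u_{k+1})\|^2.\tag{5}$$

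The standard inequality for convex functions with Lipschitz gradient [5, Theorem 2.1.5] gives, for every outcome,

$$\frac1N\sum_i\|\nabla\psi_i(y_k)-\nabla\psi_i(u_0)\|^2\le2LD_k.$$

Adding and subtracting the current $\nabla\psi_i(u_0)$ in (5), we obtain

$$\mathbb E\|e_k\|^2\le\frac{4L}{m_k}\,\mathbb E(D_k+D_{k+1}),\qquad0\le k<K.\tag{6}$$

*One iteration.* We have $y-u_0=\theta(z-z_0)$ and $\theta+\sum_k\omega_k=1$. Smoothness and convexity of $\psi$ give

$$\psi(y)\le\sum_k\omega_k\big(\psi(y_k)-D_k\big)+\theta\big(\psi(x^\star)+\langle\nabla\psi(u_0),z-x^\star\rangle\big)+\frac{L\theta^2}2\|z-z_0\|^2.$$

The point $z$ minimizes $x\mapsto\theta\langle g,x\rangle+\frac{\theta\mu}2\|x\|^2+\frac\mu2\sum_k\omega_k\|x-z_k\|^2$, whose Hessian is $\mu I$. Comparing the values at $z$ and $x^\star$ gives

$$\theta\langle g,z-x^\star\rangle+\frac{\theta\mu}2\big(\|z\|^2-\|x^\star\|^2\big)+\frac\mu2\|z-x^\star\|^2=\frac\mu2\sum_k\omega_k\big(\|z_k-x^\star\|^2-\|z-z_k\|^2\big).$$

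Combine the last two relations with $\|y\|^2\le\theta\|z\|^2+\sum_k\omega_k\|y_k\|^2$ to get

$$V(y,z)\le\sum_k\omega_k\Big(V(y_k,z_k)-D_k-\frac\mu2\|z-z_k\|^2\Big)+\frac{L\theta^2}2\|z-z_0\|^2-\theta\sum_{k<K}\langle e_k,z-x^\star\rangle.$$

Here $L\theta^2/2=\mu/32\le\mu\omega_0/4$. Also,

$$-\theta\langle e_k,z-z_k\rangle\le\frac{\mu\omega_k}4\|z-z_k\|^2+\frac{\|e_k\|^2}{16L\omega_k}.$$

Taking expectations and using (5) and (6) yields

$$\mathbb EV(y,z)\le\sum_k\omega_k\,\mathbb E\big(V(y_k,z_k)-D_k\big)+\sum_{k<K}\frac{\mathbb E(D_k+D_{k+1})}{4m_k\omega_k}.$$

By (4) and the choice of $m_k$, we have $1/(m_k\omega_k)\le\omega_{k+1}\le\omega_k$. The last sum is thus at most $\frac12\sum_k\omega_k\mathbb ED_k$, and

$$\mathbb EV(y,z)\le\sum_k\omega_k\,\mathbb EV(y_k,z_k).\tag{7}$$

*The recursion.* Let $v_k(t)=\mathbb EV(y_k,z_k)$ after $t$ iterations. By (7) and step 5,

$$v_k(t+1)\le(1-2^{-k})v_k(t)+2^{-k}\sum_j\omega_jv_j(t).$$

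Let $\delta=\theta/3$. Since $2^K\le2\sqrt\gamma$, we have $2^k\delta\le1/2$. Put $c_k=(1-\delta)/(1-2^k\delta)\ge1$. By (4),

$$\sum_k\omega_kc_k\le(1-\delta)\sum_k\omega_k(1+2^{k+1}\delta)\le(1-\delta)(1-\theta+3\delta)=1-\delta.$$

Moreover, $(1-2^{-k})c_k+2^{-k}(1-\delta)=(1-\delta)c_k$. Induction gives $v_k(t)\le c_k(1-\delta)^tV(0,0)$. Finally, $c_0=1$, and $V(0,0)\le2(f(0)-f^\star)/N$ by strong convexity. ∎

Lemma 2 gives accuracy $\varepsilon$, so it remains to count. The first iteration and the final distribution cost $O(N)$. In each later iteration, $g_k$ is computed with probability $2^{-k}$. The exact gradient therefore costs $O(N2^{-K})=O(\sqrt N+N/\sqrt\gamma)$ per iteration in expectation.

Since $m_{k-1}\le8\cdot4^kw_k^{-2}$, Lemma 1 bounds the expected cost of the polls in one iteration by

$$O\Big(\frac{AN^\nu}{1-\nu}\sum_{k=1}^K2^{k(1-2\nu)}w_k^{2\nu-2}\Big).\tag{8}$$

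For (a), take $A=\chi$ and $w_k=1/K$. Then (8) is $O(K^2\chi\sqrt N)$.

For (b), use $w_k^{2\nu-2}\le w_k^{-2}$. The sum in (8) is at most

$$\Big(\sum_{k=1}^K2^{k(1-2\nu)/3}\Big)^3=O\big(\max\{1,N^{1/2-\nu}\}\big),$$

with a constant depending on $\nu$. In both cases $A\ge r(1)=1$. Multiplying by the number of iterations gives the transmission bounds.

In case (a), a poll at level $k$ needs at most $2\min\{m_k,N\}$ gradient evaluations. The expected number per iteration is $O\big(\sum_k\min\{K^22^k,N2^{-k}\}\big)=O(K\sqrt N)$, plus $N2^{-K}$ for the exact gradient. This proves Theorem 1. ∎

### B. Proof of Theorem 2

We first find many cuts such that no transmission leaves two of them.

**Lemma 3 (Packing of cuts)** Let $s$ attain the maximum in (1). There are $n\ge3N\chi/(16\sqrt s)$ node sets with pairwise disjoint boundaries and with sizes between $s/256$ and $N/2$.

*Proof.* Let $s_0=\lfloor s/256\rfloor$ and $R_i=r_i(s)\ge1$. Then $r(s_0)\le\chi\sqrt s/16$. Call node $i$ *good* if $r_i(s_0)\le R_i/8$. The sum of $R_i$ over all nodes is $N\chi\sqrt s$. The nodes that are not good contribute at most $8Nr(s_0)\le N\chi\sqrt s/2$, so the good nodes contribute at least $N\chi\sqrt s/2$.

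Repeatedly select a remaining good node $i$ with the largest $R_i$, and discard all nodes at distance less than $R_i$ from it. By (2), each step discards at most $s$ nodes. Hence the selected nodes satisfy $\sum_iR_i\ge N\chi/(2\sqrt s)$. Two selected nodes $i,i'$ are at distance at least $\max\{R_i,R_{i'}\}$, so the sets $\{j:\operatorname{dist}(i,j)<R_i/2\}$ are disjoint.

For each selected $i$ and each integer $\ell$ with $r_i(s_0)\le\ell<R_i/2$, take the ball $\{j:\operatorname{dist}(i,j)\le\ell\}$. There are at least $3R_i/8$ such integers. By (2), each ball has between $s_0+1$ and $s$ nodes. Its boundary lies at distance exactly $\ell$ from $i$, so all the boundaries are disjoint. ∎

**Lemma 4 (From cuts to transmissions)** Let $S_1,\dots,S_n$ have pairwise disjoint boundaries, with $0<\sigma\le|S_j|\le N/2$. Define $q\in(0,1)$ by

$$q+\frac1q=2+\frac{2N}{\sigma(\gamma-1)}.$$

In both settings of Theorem 2, for all sufficiently large $d$, the number of transmissions is at least

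$$\frac{n\log(1/(5\varepsilon))}{4\log(1/q)}.\tag{9}$$

The two lemmas imply Theorem 2. Since $q+1/q-2\ge\log^2(1/q)$ and $\gamma\ge2$,

$$\log(1/q)\le\min\Big\{\sqrt{4N/(\sigma\gamma)},\ \log\big(2+4N/(\sigma\gamma)\big)\Big\}.$$

Also, $\log(1/(5\varepsilon))\ge\frac12\log(1/\varepsilon)$. The sets of Lemma 3, with $\sigma=s/256$, give the term $\chi\sqrt{N\gamma}$. The $N$ singletons, with $\sigma=1$, give the other term. The larger of the two bounds is at least half their sum.

*Proof of Lemma 4 for span algorithms.* Choose $p\ge2$ with $q^{2p}\le\varepsilon$, and put

$$a=\frac{\sigma(L-\mu)}{2N}=\frac{\mu q}{(1-q)^2},\qquad\beta=\frac{\mu q}{1-q}.$$

For $\xi\in\mathbb R^p$, let $\phi_l(\xi)=\frac12(\xi_l-\xi_{l+1})^2$ for $1\le l<p$, and let $\phi_p(\xi)=\frac12(1-q)\xi_p^2$. Define

$$F(\xi)=\frac\mu2\|\xi\|^2+a\sum_{l=1}^p\phi_l(\xi)-\beta\xi_1.$$

The gradient of $F$ vanishes at $\xi_l=q^l$, and the minimum is $F^\star=-\mu q^2/(2(1-q))$. Let $E_m$ be the span of the first $\min\{m,p\}$ coordinate vectors. For $\xi\in E_{2t}$, strong convexity gives

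$$F(\xi)-F^\star\ge\frac\mu2\sum_{2t<l\le p}q^{2l}\ge\frac{|F^\star|}2\big(q^{4t}-q^{2p}\big).\tag{10}$$

Give each set $S=S_j$ its own block of $p$ coordinates. On this block, node $i$ has the cost

$$\begin{cases}\dfrac\mu2\|\xi\|^2+\dfrac N{|S|}\Big(a\displaystyle\sum_{l\text{ even}}\phi_l-\beta\xi_1\Big),&i\in S,\\[2ex]\dfrac\mu2\|\xi\|^2+\dfrac{Na}{N-|S|}\displaystyle\sum_{l\text{ odd}}\phi_l,&i\notin S.\end{cases}\tag{11}$$

Let $f_i$ be the sum of these costs over the blocks, plus $\frac\mu2\|\cdot\|^2$ on any unused coordinates. Terms $\phi_l$ of equal parity involve disjoint coordinates and have Hessians at most $2I$. Since $\mu+2Na/\sigma=L$, Assumption 2 holds. On each block, the costs sum to $NF$.

Suppose that the nodes of $\partial S$ have made $t$ transmissions so far. We claim that, on the block of $S$, all vectors held inside $S$ lie in $E_{2t+1}$ and all vectors held outside lie in $E_{2t}$. Local operations preserve this, because each subspace is invariant under the corresponding Hessian in (11) and contains the corresponding linear term. A transmission from outside $S$, or from $S\setminus\partial S$, also preserves it. A transmission from $\partial S$ delivers a vector of $E_{2t+1}\subseteq E_{2t+2}$ and increases $t$ by one. This proves the claim.

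Let $t_j$ be the final count for $S_j$, and let $T$ be the total number of transmissions. The boundaries are disjoint, so $\sum_jt_j\le T$. At least half of the nodes lie outside each $S_j$, and $f(0)-f^\star=Nn|F^\star|$. By (10) and convexity,

$$\frac1N\sum_i\frac{f(\hat x_i)-f^\star}{f(0)-f^\star}\ge\frac1{4n}\sum_j\big(q^{4t_j}-q^{2p}\big)\ge\frac{q^{4T/n}-\varepsilon}4.\tag{12}$$

Now (3) and Jensen's inequality give $q^{4\mathbb ET/n}\le5\varepsilon$, which is (9). ∎

*Proof of Lemma 4 for $b$-bit algorithms.* Scale the costs so that $\mu=1$. Suppose that the algorithm always uses at most $T$ transmissions, where $T$ is less than (9). Fix a small $\zeta>0$. In this proof, $O(\zeta)$ and $O(\sqrt\zeta)$ hide constants that depend on the quantities fixed above, but not on $d$ or $\zeta$.

*Hiding the coordinates.* Let $d'=\lfloor d/(np)\rfloor$ and $M=2^{\lceil2\sqrt d\rceil}$. To each word $\alpha$ of length at most $p$ over $\{1,\dots,M\}$, assign a unit vector $c_\alpha\in\mathbb R^{d'}$ such that $|\langle c_\alpha,c_{\alpha'}\rangle|\le\zeta$ for $\alpha\ne\alpha'$. There are $e^{o(d')}$ words, so normalized random sign vectors achieve this for large $d$, by Hoeffding's inequality.

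Independently for each block, draw a uniform letter $v_1$ and independent uniform maps $\pi_1,\dots,\pi_{p-1}$ from $\{1,\dots,M\}$ to itself. Put $v_{l+1}=\pi_l(v_l)$ and $\alpha_l=v_1\cdots v_l$. For a word $\alpha$ of length $l<p$ with last letter $v$, let $\alpha^+$ be $\alpha$ followed by $\pi_l(v)$. Define the closed convex set

$$C_l=\big\{(y,y'):\ |\langle c_\alpha,y\rangle-\langle c_{\alpha^+},y'\rangle|\le2\zeta\text{ for all }\alpha\text{ of length }l\big\}.$$

The block variable is now $x=(x_1,\dots,x_p)\in(\mathbb R^{d'})^p$, and we write $\xi_l=\langle c_{\alpha_l},x_l\rangle$. In (11), replace $\|\xi\|^2$ by $\|x\|^2$ and $\phi_p$ by $\frac12(1-q)\|x_p\|^2$. For $l<p$, replace $\phi_l$ by the squared distance from $(x_l,x_{l+1})$ to $C_l$.

This squared distance is convex and has a $2$-Lipschitz gradient. Convolve it with a smooth symmetric probability density supported in a ball of radius $\zeta$. Its values change by at most $\zeta^2$, and Assumption 2 holds. The block's costs inside $S$ depend only on $v_1$ and the maps of even index. Those outside depend only on the maps of odd index.

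Let $\widetilde F$ be the average of the block's costs, and let $R=2\beta$. The squared distance to $C_l$ is at least $\frac12\max\{|\xi_l-\xi_{l+1}|-2\zeta,0\}^2$. Hence

$$\widetilde F(x)\ge F(\xi)-O(\zeta)\quad\text{if }\|x\|\le R,\qquad\widetilde F(x)\ge0\quad\text{if }\|x\|>R.\tag{13}$$

The map $\alpha\mapsto\alpha^+$ is injective, so $\frac12(q^l+q^{l+1})(c_{\alpha_l},c_{\alpha_{l+1}})\in C_l$. Evaluating $\widetilde F$ at $x_l=q^lc_{\alpha_l}$ and using (13) gives

$$\min\widetilde F=F^\star+O(\zeta),\qquad\widetilde F(0)=O(\zeta).\tag{14}$$

*Late letters remain unknown.* Fix the seed, a schedule of length at most $T$, a block with set $S$, and the data of the other blocks. Run the algorithm with this schedule announced, whatever the costs are, extending its rules arbitrarily where necessary. Let $t$ be the number of senders in the schedule that belong to $\partial S$, counted with repetition.

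Fix a node outside $S$, with output $x$ on this block, and an index $l$ with $2t<l\le p$. If $\|x\|\le R$, let $\Lambda$ be the set of last letters of the words $\alpha$ of length $l$ with $|\langle c_\alpha,x_l\rangle|>R\sqrt{2\zeta}$. Otherwise, let $\Lambda$ be empty. If there are $m\ge1$ such words, summing their vectors with suitable signs gives $m\sqrt{2\zeta}<\sqrt{m+m^2\zeta}$. Thus $|\Lambda|<1/\zeta$. We show that $\mathbb P(v_l\in\Lambda)\to0$ as $d\to\infty$.

View $S$ and its complement as two players who exchange alternating messages, with the complement speaking first. Messages $2,4,\dots,2t$ are the transmissions from $\partial S$. Messages $1,3,\dots,2t-1$ collect the outside transmissions that precede them. Let message $2t+1$ be $\Lambda$, and let all later messages be empty.

Let $H_j$ consist of the first $j$ messages and $v_1,\dots,v_{j-1}$. For $j\le p$, its entropy in bits is at most

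$$B=Tb+(p+1/\zeta)\log_2(M+1).$$

The step from $H_j$ to $H_{j+1}$ adds $v_j$ and message $j+1$. Both are computed from $H_j$ and the input of the player who does not hold $\pi_j$. By induction, the players' inputs are independent given $H_j$. In particular, $\pi_j$ has the same law given $H_{j+1}$ as given $H_j$.

Let $\delta_j$ be the expected total variation distance between the uniform law and the law of $v_j$ given $H_j$. Then $\delta_1=0$. Let $\Delta(v)\in[0,1]$ be the distance between the uniform law and the law of $\pi_j(v)$ given $H_j$. We obtain

$$\delta_{j+1}=\mathbb E\Delta(v_j)\le\delta_j+\frac1M\sum_v\mathbb E\Delta(v)\le\delta_j+\sqrt{B/M}.$$

The last step uses Pinsker's inequality and the mutual information bound $\sum_vI(\pi_j(v);H_j)\le B$, which holds because the values $\pi_j(v)$ are independent. Since $H_l$ determines $\Lambda$,

$$\mathbb P(v_l\in\Lambda)\le\frac1{\zeta M}+p\sqrt{B/M}\longrightarrow0.$$

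*Completing the bound.* The number of schedules, blocks, nodes, and indices does not depend on $d$. By a union bound, with probability $1-o(1)$ none of the events $v_l\in\Lambda$ occurs, even for the schedule actually chosen. Then, on each block, every outside node has either $\|x\|>R$ or $|\xi_l|\le R\sqrt{2\zeta}$ for all $l>2t$.

In both cases, (13), (14), and strong convexity of $F$ give

$$\widetilde F(x)-\min\widetilde F\ge\frac{|F^\star|}2\big(q^{4t}-q^{2p}\big)-O(\sqrt\zeta).$$

As in (12), the expected relative error is at least $\frac14(q^{4T/n}-\varepsilon)-O(\sqrt\zeta)-o(1)$. Since $q^{4T/n}>5\varepsilon$, this exceeds $\varepsilon$ when $\zeta$ is small and $d$ is large. Some choice of the costs therefore violates (3). ∎

## VII. Conclusion

For smooth, strongly convex costs in high dimension, span algorithms on any known connected network need $N+\chi\sqrt{N\gamma}$ transmissions per digit, up to a factor $O(\log^2N)$. The lower bound also holds for arbitrary messages of at most $2^{\sqrt d}$ bits. For $\gamma\ge N$, the bounds match up to constants on chains, three-dimensional grids, and expanders. We have not closed the logarithmic gap, which remains in particular on two-dimensional grids and geometric networks. It is also open whether the same cost can be reached without a root and without knowledge of the network.
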